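\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rcal}{\mathcal{R}}

\title{Calibrating Scan Statistics on Graphs with One Union Bound:\\ A Nested Ball Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scanning the balls of a feature graph is a way to find the few features whose covariances evolve differently in two groups. Mehta et al.\ (2017) show that, under their Avocado assumption, the size-corrected chi-square scan has a bounded critical value and is consistent. We give a short proof of this theorem. Each ball is enclosed in an increasing sequence of coarser balls, so that its statistic is that of one coarse ball minus those of thin shells. A single weighted union bound controls all of these pieces at all sizes. No covering numbers or increment inequalities are needed, and the only imported result is the tail bound for one chi-square variable. We also show that the theorem fails if the assumption is imposed only at integer radii, and give the bound that survives in that case.
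\end{abstract}

\section{Introduction}

When two groups differ in only a small subset of features, a test that uses all features has little power. \citet{mehta2017} address this for covariance trajectories. They compute a chi-square statistic on each ball of a feature graph, subtract a penalty that depends on the size of the ball, and take the maximum. Their main theorem (Section~4.2 of that paper) says that the critical value of this maximum stays bounded as the graph grows, and that a region whose signal dominates the penalty is detected.

\emph{Size Corrections and Chaining.} Additive penalties of this kind go back to \citet{dumbgen2001}. The analysis of \citet{mehta2017} follows \citet{wang2016} and has four stages. A greedy construction bounds the covering numbers of the balls of a given size, in a correlation distance. An inequality for chi-square sums with signed coefficients controls the difference between two overlapping balls. A chaining argument bounds three kinds of maxima separately. Finally, the bounds are summed over sizes. General chaining theorems, such as that of \citet{sharpnack2018} for sub-Gaussian fields, package the third stage, but they still need a covering bound as input. We know of no other proof of the graph theorem.

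\emph{Nested Balls.} We instead approximate each ball from outside, by repeatedly moving its center to a coarser net and rounding its radius up. Consecutive approximations are nested, so their difference is just a set of edges and carries an ordinary chi-square variable. That variable is subtracted, so only its lower tail matters, and the lower tail is sub-Gaussian. The rounding rule is the same for balls of every size, and one explicit weight divides the error probability among all rounded balls. What remains of chaining is a deterministic telescoping sum.

\emph{Borrowed Ideas.} Weighted Bonferroni bounds over a sparse grid of windows, with finer relative resolution for smaller windows, are used by \citet{walther2020}, building on \citet{walther2010}. Writing a chaining bound as a weighted union bound is the majorizing measure point of view; see \citet{chu2023}. Stopping the chain at a fine level to keep the leading constant is done by \citet{mehta2017} and \citet{sharpnack2018}. Our geometric lemma, that thin shells hold few edges, is the annular decay argument of \citet[Lemma~3.3]{colding1998} and \citet{tessera2007}. We prove the version we need.

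In short, this note gives \textbf{(i)} a finite-sample bound that holds for all balls at once, \textbf{(ii)} the theorem of \citet{mehta2017} as a consequence, and \textbf{(iii)} an example showing that its hypothesis cannot be restricted to integer radii. Section~\ref{sec:setting} fixes the model, Section~\ref{sec:size} states the results, and Section~\ref{sec:integer} treats integer radii. The proofs are in the Appendix.

\section{Scan Statistics on Ball Subgraphs}\label{sec:setting}

Let $G=(V,E)$ be a finite graph with $m=|E|$ edges and path distance $d$. Isolated vertices play no role and are discarded. The graph need not be connected, and $\Delta_v$ denotes the diameter of the component of $v$.

\begin{definition}
The ball $B(v,r)$ is the subgraph induced on $\{u:d(u,v)\le r\}$, for an integer $r\ge1$. We write $E(v,r)$ for its edge set and $f(v,r)=|E(v,r)|$. For $r\le0$ we set $E(v,r)=\emptyset$.
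\end{definition}

We use the normal noise model under which \citet{mehta2017} prove their theorem. Each edge $e$ carries the standardized difference $W_e$ of the estimated slopes of the two groups. The $W_e\sim N(\mu_e,1)$ are independent, and the null hypothesis is that every $\mu_e$ is zero. For $F\subseteq E$, and for a subgraph $R$ with nonempty edge set $E(R)$, put
\[
Z(F)=\sum_{e\in F}(W_e^2-1),\qquad L_R=\frac{Z(E(R))}{\sqrt{|E(R)|}},\qquad \ell_R=\log\frac{m}{|E(R)|}.
\]
The signal in $R$, written also in the notation of that paper, is
\[
\theta_R=\frac{\sum_{e\in E(R)}\mu_e^2}{\sqrt{|E(R)|}}
=\frac{(\beta_1^R-\beta_2^R)^T\Sigma_R^{-1}(\beta_1^R-\beta_2^R)}{\sqrt{|E(R)|}}.
\]

\begin{definition}
Let $\Rcal$ be the family of all balls, or any nonempty subfamily. The size-corrected scan statistic is
\[
T^*=\max_{R\in\Rcal}\big(L_R-2\sqrt{\ell_R}\big),
\]
and the critical value $q_\alpha$ is its $(1-\alpha)$-quantile under the null hypothesis.
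\end{definition}

\section{Size Correction}\label{sec:size}

The hypothesis of \citet{mehta2017} on the graph is the following.

\begin{assumption}[Avocado]\label{as:avocado}
For some constants $H,S>0$, every $v\in V$ and all $r/2\le r'\le r$,
\begin{equation}\label{eq:avocado}
\frac{f(v,r')}{f(v,r)}\ge H\left(1-\frac{f(v,r-r')}{f(v,r)}\right)^S.
\end{equation}
\end{assumption}

This assumption, like the original proof, involves fractional radii. We need no particular convention for them. The only one we use is $1/2$, and we use only that $f(v,1/2)\le\deg v$, since a ball whose sole vertex is $v$ has no edges away from $v$. (If that ball is given no edges at all, no graph satisfies \eqref{eq:avocado}. If a ball of fractional radius is given the edges it touches, then chains, rings and lattices satisfy \eqref{eq:avocado} with suitable constants.)

Take $r'=r/2$ in \eqref{eq:avocado}. The ratio $\rho=f(v,r/2)/f(v,r)$ satisfies $\rho\ge H(1-\rho)^S$, so either $\rho\ge1/2$ or $\rho\ge H2^{-S}$. With $D=\max(2,2^S/H)$, even values of $r$ give the doubling property
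\begin{equation}\label{eq:doubling}
f(v,2r)\le Df(v,r)\qquad\text{for all $v$ and all integers $r\ge1$}.
\end{equation}
The value $r=1$ gives $f(v,1)\le D\deg v$, and hence
\begin{equation}\label{eq:kappa}
\kappa:=\frac1m\sum_{v\in V}f(v,1)\le 2D.
\end{equation}
We use nothing else from the assumption. Doubling already forces thin shells, and therefore small balls, to hold few edges.

\begin{lemma}\label{lm:shell}
Suppose \eqref{eq:doubling} holds, and define $\delta\in(0,1/2]$ by $4^\delta=1+D^{-3}$. For all $v$ and all integers $r,t\ge1$,
\[
\text{\rm(a)}\quad f(v,r)-f(v,r-t)\le\Big(\frac{2t}{r}\Big)^{\delta}f(v,r),
\qquad\qquad
\text{\rm(b)}\quad f(v,r)\le\Big(\frac{12r}{\Delta_v}\Big)^{\delta}m.
\]
\end{lemma}

The lemma and one union bound give an estimate with no restriction on the size of the ball.

\begin{proposition}\label{pr:main}
Suppose \eqref{eq:doubling} holds, and let $x\ge1$. Under the null hypothesis, with probability at least $1-6\kappa e^{-x}$, every ball $R$ satisfies
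\begin{equation}\label{eq:uniform}
L_R\le2\sqrt{\ell_R}+C\sqrt{x}+C\,\frac{\ell_R+x}{\sqrt{|E(R)|}},
\end{equation}
where $C$ depends only on $D$.
\end{proposition}

The last term is bounded once $|E(R)|$ is at least of order $\log^2m$, which yields the main theorem.

\begin{theorem}[\citealp{mehta2017}]\label{thm:main}
Fix $H$, $S$ and $\alpha\in(0,1)$, and let $|E|\to\infty$. Suppose that Assumption~\ref{as:avocado} holds and that
\begin{equation}\label{eq:setsize}
|E(R)|\gg\log^2|E|\qquad\text{for all }R\in\Rcal.
\end{equation}
Then $q_\alpha=O(1)$. Further, for any subgraph $R_0$ with $\theta_{R_0}\gg2\sqrt{\log(|E|/|E(R_0)|)}$,
\[
\PP\left(L_{R_0}-2\sqrt{\log\frac{|E|}{|E(R_0)|}}>q_\alpha\right)\to1.
\]
\end{theorem}

\emph{Remarks.} As in the original proof, $q_\alpha=O(1)$ is an upper bound. When $G\in\Rcal$, a lower bound follows from $T^*\ge L_G$, since $L_G$ has mean $0$ and variance $2$. The notation $a\gg b$ means that $a\to\infty$ and $b/a\to0$. For the signal, the first requirement is automatic when $\ell_{R_0}$ is bounded away from zero. It cannot be omitted in general: for $R_0=G$ the penalty vanishes, and an arbitrarily weak signal would qualify. In place of \eqref{eq:setsize}, our proof needs only $|E(R)|\ge c\log^2|E|$ for a fixed $c>0$.

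\emph{Summary.} The penalty $2\sqrt{\ell_R}$ pays for one coarse ball around $R$. The shells between that ball and $R$ shrink geometrically, and together they cost a constant.

\section{The Avocado Assumption at Integer Radii}\label{sec:integer}

Graph distances are integers, so one may ask whether it is enough to assume \eqref{eq:avocado} for integers $r,r'\ge1$. This still gives \eqref{eq:doubling}, so Proposition~\ref{pr:main} applies. Take $x=\log(6\kappa/\alpha)$ and note that $2\le\kappa\le|V|\le2m$. Under \eqref{eq:setsize} we obtain
\[
q_\alpha=O\big(\sqrt{\log\kappa}\big).
\]
An edge lies in the unit balls of its two ends and of their common neighbors, so $\kappa-2$ is the average number of triangles through an edge. Thus Theorem~\ref{thm:main} holds under the weaker assumption whenever this average is bounded, for instance in graphs of bounded degree and in triangle-free graphs. Some such condition is necessary.

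\begin{proposition}\label{pr:example}
There is a sequence of graphs satisfying \eqref{eq:avocado} at all integer radii with $H=1/5$ and $S=1$, for which the family of all balls satisfies \eqref{eq:setsize} and yet $q_\alpha\to\infty$.
\end{proposition}

\section{Conclusions}

The calibration of the graph scan rests on doubling, together with bounded average overlap of the unit balls. Once balls are approximated by nested balls, every random quantity in the argument is a single chi-square variable, and one union bound handles every center, radius and resolution. The proof also gives an explicit dependence on the level $\alpha$ and a bound for balls that are too small to satisfy \eqref{eq:setsize}.

\appendix
\section{Technical Proofs}

Throughout, $C$ denotes a constant that depends only on $D$ and may differ between occurrences.

\subsection{Proof of Lemma~\ref{lm:shell}}

\begin{proof}
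(a) Let $g(t)=f(v,r)-f(v,r-t)$, and suppose first that $2t\le r$. On the sphere $\{u:d(u,v)=r-2t\}$, choose a maximal set $P$ of vertices at pairwise distance greater than $2t$. The sets $E(p,t)$, $p\in P$, are disjoint and lie in $E(v,r-t)\setminus E(v,r-4t)$.

An edge counted by $g(t)$ has an end $y$ with $r-t<d(v,y)\le r$. A shortest path from $v$ to $y$ meets the sphere within $2t$ of $y$. So $y$ is within $4t$ of some $p\in P$, and the edge lies in $E(p,8t)$. Hence
\[
g(t)\le\sum_{p\in P}f(p,8t)\le D^3\sum_{p\in P}f(p,t)\le D^3\big(g(4t)-g(t)\big),
\]
that is, $g(t)\le4^{-\delta}g(4t)$. For any $t\ge1$, let $n\ge0$ be least with $2\cdot4^nt>r$. Then $g(t)\le4^{-n\delta}g(4^nt)\le(2t/r)^\delta f(v,r)$.

(b) Choose $z$ in the component of $v$ with $a:=d(v,z)\ge\Delta_v/2$. Then $E(v,r)\subseteq E(z,a+r)\setminus E(z,a-2r)$, and by (a) this set has at most $(6r/a)^\delta m$ edges.
\end{proof}

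\subsection{Proof of Proposition~\ref{pr:main}}

We use the standard chi-square tail bounds \citep[Lemma~1]{laurent2000}. Under the null hypothesis, for $F\subseteq E$ and $y>0$,
\begin{equation}\label{eq:tails}
\PP\big(Z(F)>2\sqrt{|F|y}+2y\big)\le e^{-y},\qquad
\PP\big(-Z(F)>2\sqrt{|F|y}\big)\le e^{-y}.
\end{equation}

\begin{proof}
\textbf{Step 1: The union bound.} Let $t$ range over $1,2,4,\dots$. Put $N_1=V$, and for $t\ge2$ let $N_t$ be a maximal set of vertices at pairwise distance greater than $2t$. A \emph{grid ball} is a triple $b=(t,u,s)$ with $u\in N_t$ and $s$ a positive multiple of $t$. Its edge set is $E_b=E(u,s)$. Its \emph{parent} is the grid ball $b^+=(2t,u',s')$, where $u'$ is a fixed point of $N_{2t}$ within $4t$ of $u$, and $s'$ is whichever of $s+4t$ and $s+5t$ is a multiple of $2t$. By the triangle inequality, $E_b\subseteq E_{b^+}$.

Give each grid ball with $t\le\Delta_u$ the weight
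\[
w(b)=\frac{f(u,t)}{m}\cdot\frac{1}{(s/t)^2}\cdot\frac{1}{\log_2^2(2\Delta_u/t)}\ \le\ 1 .
\]
In each component $K$ we have $\sum_{u\in N_t\cap K}f(u,t)\le\sum_{u\in K}f(u,1)$. Indeed, this is an equality for $t=1$, and for $t\ge2$ the sets $E(u,t)$ on the left are disjoint. The second factor sums over $s$, and the third over $t$, to at most $\pi^2/6$ each. So the total weight is at most $(\pi^2/6)^2\kappa<3\kappa$.

Put $y_b=x+\log(1/w(b))$. By \eqref{eq:tails}, with probability at least $1-6\kappa e^{-x}$, every weighted grid ball satisfies
\begin{equation}\label{eq:good}
Z(E_b)\le2\sqrt{|E_b|\,y_b}+2y_b,\qquad
-Z(E_{b^+}\setminus E_b)\le2\sqrt{|E_{b^+}\setminus E_b|\,y_b}.
\end{equation}
We work on this event. The rest of the proof is deterministic.

\medskip
\textbf{Step 2: The ancestors of a ball.} Fix $R=B(v,r)$, where we may assume $r\le\Delta_v$. Write $A=f(v,r)$, $\ell=\ell_R$ and $h=\ell+2$. Starting from $(1,v,r)$ and taking parents gives grid balls $(t,u_t,s_t)$, whose edge sets and thresholds we denote by $E_t$ and $y_t$. Summing the moves gives $d(v,u_t)\le4t$ and $s_t\le r+5t$, so
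\[
E(R)=E_1\subseteq E_2\subseteq E_4\subseteq\dots\subseteq E_t\subseteq E(v,r+9t).
\]
Let $t\le r$. By Lemma~\ref{lm:shell}(a) and doubling,
\begin{equation}\label{eq:excess}
|E_t|-A\le(18t/r)^\delta f(v,10r)\le CA\,(t/r)^\delta .
\end{equation}
Next we bound the three factors of the weight. Since $E(R)\subseteq E(u_t,5r)$, doubling gives $A/f(u_t,t)\le D^{\lceil\log_2(5r/t)\rceil}$. Also $s_t/t\le6r/t$. By Lemma~\ref{lm:shell}(b), $\log_2(2\Delta_v/t)\le\log_2(24r/t)+C\ell\le Chr/t$. Taking logarithms, and using $hr/t\ge2$ to absorb constants,
\begin{equation}\label{eq:cost}
y_t\le x+\ell+C\log(hr/t).
\end{equation}

\medskip
\textbf{Step 3: Telescoping.} Let $\tau$ be the least of $1,2,4,\dots$ with $\tau\ge rh^{-1/\delta}$. Either $\tau=1$ and $E_\tau=E(R)$, or $\tau<2rh^{-1/\delta}\le r$. In both cases, for $t=2^{-i}\tau\ge1$ with $i\ge0$, the bounds \eqref{eq:excess} and \eqref{eq:cost} give
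\begin{equation}\label{eq:levels}
|E_t|-A\le CA\,2^{-i\delta}/h,\qquad y_t\le x+\ell+C(\log h+i).
\end{equation}
By nestedness and \eqref{eq:good},
\begin{equation}\label{eq:telescope}
L_R=\frac{Z(E_\tau)-\sum_{t<\tau}Z(E_{2t}\setminus E_t)}{\sqrt A}
\le2\sqrt{\frac{|E_\tau|\,y_\tau}{A}}+\frac{2y_\tau}{\sqrt A}
+2\sum_{t<\tau}\sqrt{\frac{(|E_{2t}|-A)\,y_t}{A}} .
\end{equation}
Now apply \eqref{eq:levels}. We have $y_\tau\le C(\ell+x)\le Chx$ and $\log h\le1+\sqrt\ell$, so
\[
\frac{|E_\tau|\,y_\tau}{A}\le y_\tau+\frac{Cy_\tau}{h}\le\ell+C\sqrt\ell+Cx\le\big(\sqrt\ell+C\sqrt x\big)^2 .
\]
For $t=2^{-i}\tau$ with $i\ge1$ we have $y_t\le Chxi$. Hence the last sum in \eqref{eq:telescope} is at most $C\sqrt x\sum_{i\ge1}\sqrt{i\,2^{-i\delta}}\le C\sqrt x$. Substituting these bounds into \eqref{eq:telescope} gives \eqref{eq:uniform}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
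Take $x=\log(12D/\alpha)$ in Proposition~\ref{pr:main}. By \eqref{eq:kappa}, the bound \eqref{eq:uniform} fails with probability at most $\alpha$. Since $\ell_R\le\log m$, condition \eqref{eq:setsize} gives
\[
q_\alpha\le C\sqrt x+C\,\frac{\log m+x}{\min_{R\in\Rcal}\sqrt{|E(R)|}}=O(1).
\]
For the second claim, write $\theta=\theta_{R_0}$. Each $W_e^2-1$ has mean $\mu_e^2$ and variance $2+4\mu_e^2$. So $L_{R_0}$ has mean $\theta$ and variance $2+4\theta/\sqrt{|E(R_0)|}\le2+4\theta$. Eventually $2\sqrt{\ell_{R_0}}+q_\alpha\le\theta/2$. We conclude, as in the original proof, by Chebyshev's inequality:
\[
\PP\big(L_{R_0}-2\sqrt{\ell_{R_0}}\le q_\alpha\big)\le\PP\big(L_{R_0}\le\theta/2\big)\le\frac{4(2+4\theta)}{\theta^2}\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{pr:example}}

This example is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}
Take a clique on $\{0,1\}^k\times\{1,\dots,n\}$. Add vertices $z_1,\dots,z_k$, and join $z_i$ to the clique vertices whose $i$th bit is $1$. Fix $k$ and let $n\to\infty$. The unit ball of a clique vertex holds a fraction $1-o(1)$ of the edges. Each $R_i=B(z_i,1)$ holds a fraction $1/4+o(1)$, and any two of the $R_i$ share a fraction $1/16+o(1)$. So for large $n$ every ball has at least $m/5$ edges. This gives \eqref{eq:setsize}, and it gives \eqref{eq:avocado} at integer radii with $H=1/5$ and $S=1$.

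Group the edges according to which of $R_1,\dots,R_k$ contain them, and apply the central limit theorem to the groups. Under the null hypothesis, $(L_{R_i})_{i\le k}$ converges in law to a centered Gaussian vector with variances $2$ and covariances $1/2$. This vector can be written as $\big((\xi_0+\sqrt3\,\xi_i)/\sqrt2\big)_{i\le k}$ with independent standard normals $\xi_i$, so its maximum tends to infinity in probability as $k\to\infty$. Since $T^*\ge\max_iL_{R_i}-2\sqrt{\log5}$, letting $k\to\infty$ with $n=n(k)$ large enough gives $q_\alpha\to\infty$.
\end{proof}

\end{document}
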